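# Leakage Certification with Chosen Labels: Nearly Matching Trace Bounds for Neural Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training information of Masure, Cassiers, Hendrickx and Standaert (TCHES 2023) bounds what a class of models can extract from a side channel. Suppose the target has $Q$ values, each scored by a network with $W$ weights and $L$ layers. Their rate then calls for about $QWL/\varepsilon$ traces to certify a leakage level $\varepsilon$. We ask how far this cost can be lowered when the certificate may be loose by a fixed factor $\gamma>1$. With uniformly random labels, we exhibit networks for which no method saves more than logarithmic factors. An evaluator who chooses the labels can do much better. We introduce a subsampled training information which, given exact training, certifies with $\widetilde{\mathcal O}(Q^{1/\gamma}WL/\varepsilon)$ traces for any leakage distribution and polynomially bounded inputs and weights. Our main lower bound matches this up to logarithmic factors, even against adaptive evaluators. It holds for suitable networks whenever $L\ge6$, $\varepsilon\le1/12$ and $W\ge \mathrm{polylog}(Q)\,(L+\varepsilon Q^{1-1/\gamma})$. For the same networks, learning a useful model still takes $\widetilde\Omega(QWL/\varepsilon)$ traces in the worst case. Bounding the best attack can therefore be much cheaper than profiling it.

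**Keywords:** Leakage Certification · Training Information · Chosen Labels · Lower Bounds

## 1 Introduction

A side-channel evaluation can end with an attack or with a guarantee. An attack is measured by the Perceived Information (PI) of a model. A guarantee needs an upper bound on the Mutual Information (MI), or at least on the Learnable Information (LI), which is the largest PI in a class of models.

Masure *et al.* [MCHS23] showed that the Training Information (TI) bounds the LI in expectation. For Multi-Layer Perceptrons (MLPs) that can represent the true leakage, their Table 1 reports a rate $\widetilde{\mathcal O}(QWL/N)$ from $N$ traces. Their Section 7.1 uses such rates to decide whether a device meets a target security level up to a relative margin. Since the cost is linear in $Q$, wide targets are out of reach. This raises two questions:

1. Can another statistic of the same traces certify a device sooner than the TI?
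2. Can the evaluator, who controls the key and plaintext of an open sample, gain by choosing the target value of each trace?

We call a procedure a *certifier* if it rejects devices with $\mathsf{LI}\ge\varepsilon$ and accepts devices with $\mathsf{MI}\le\varepsilon/\gamma$.

The answer to the first question is negative. For some MLP classes, every certifier using random labels needs $\widetilde\Omega(QWL/\varepsilon)$ traces, however large $\gamma$ is (Theorem 1).

The answer to the second is positive, and we determine the gain. It suffices to train on random groups of about $Q^{1/\gamma}$ classes, provided the predictions are mixed with the uniform distribution (Theorems 2 and 3). No relation between the classes is assumed, and the model need not fit the device. We then construct devices on which every adaptive certifier pays the full product $Q^{1/\gamma}\cdot WL/\varepsilon$, up to logarithmic factors (Theorem 4). Table 1 collects these results.

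**Table 1:** Worst-case numbers of traces for MLPs with inputs and weights polynomially bounded in $QW$, for fixed $\gamma>1$. The lower bounds hold for suitable architectures when $L\ge6$, $\varepsilon\le 1/12$ and $W\ge\mathrm{polylog}(Q)(L+\varepsilon Q^{1-1/\gamma})$.

| Task | Labels | Upper bound | Lower bound |
|---|---|---|---|
| Certify | random | $\widetilde{\mathcal O}(QWL/\varepsilon)$ | $\widetilde\Omega(QWL/\varepsilon)$ |
| Certify | chosen | $\widetilde{\mathcal O}(Q^{1/\gamma}WL/\varepsilon)$ | $\widetilde\Omega(Q^{1/\gamma}WL/\varepsilon)$ |
| Reach $\mathbb E\,\mathsf{PI}\ge\varepsilon/2$ when $\mathsf{MI}=\varepsilon$ | chosen | not studied here | $\widetilde\Omega(QWL/\varepsilon)$ |

### 1.1 Related Works

Leakage certification goes back to [DSV14, BHM+19]. Fixed-versus-fixed tests [DS16] choose labels in order to detect a leakage, rather than to bound it. Stochastic models [SLP05] reduce the dependence on $Q$ by assuming a structure shared by the classes.

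Kong and Valiant [KV18] estimate the performance of linear models without learning them. They, Blais *et al.* [BFH21] and Müller *et al.* [MLB25] also give cases where testing a class costs about as much as learning it. Theorem 1 is a result of this kind, tracking $Q$, $W$, $L$ and $\varepsilon$ together.

The exponent $1/\gamma$ has two precedents. It governs the multiplicative approximation of entropy [BDKR05, Val11], which corresponds to a noise-free leakage with no model to fit. It also appears in an inequality of Bristiel and Caputo [BC21, Thm. 1.1], which implies that $q$ random distinct classes retain on average at least a fraction $\ln q/\ln Q$ of the MI. When the model class contains the true leakage, their inequality could replace our Theorem 2, with a smaller $q$. Its direct analogue for the LI is false (Proposition 1). Sampled softmax objectives are otherwise known as *lower* bounds on the MI [OLV18, POO+19].

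To our knowledge, the chosen-label bounds of Table 1 are new. Standard tools are credited where they are used.

## 2 Background

**Notations.** Information is measured in nats. We write $[n]=\{1,\dots,n\}$, $(x)_+=\max(x,0)$ and
$$d=\lceil\log_2Q\rceil+1,\qquad Q\ge2 .$$
The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $d$, $\ln(1/\varepsilon)$, $\gamma/(\gamma-1)$ and the logarithm of the model size. As in [MCHS23], we count traces and assume that maximizations are exact.

### 2.1 Metrics and Hypothesis Classes

A *device* is a family $(\mathsf p_y)_{y\in[Q]}$ of distributions on a finite trace space $\mathcal L$. The label $Y$ is uniform, and $\boldsymbol L\sim\mathsf p_Y$. Given a compact set $\mathcal F$ of functions $\mathcal L\to\mathbb R$, the hypothesis class $\mathcal H$ consists of the models
$$\mathsf m(y\mid\boldsymbol l)=\frac{e^{f_y(\boldsymbol l)}}{\sum_z e^{f_z(\boldsymbol l)}},\qquad f_1,\dots,f_Q\in\mathcal F .$$
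We set $\mathsf{PI}(\mathsf m)=\mathbb E\ln(Q\,\mathsf m(Y\mid\boldsymbol L))$ and $\mathsf{LI}=\max_{\mathsf m\in\mathcal H}\mathsf{PI}(\mathsf m)$. The TI is the same maximum with the expectation replaced by the average over the training set. For any model,
$$\mathsf{PI}(\mathsf m)\le\mathsf{MI}=\min_\mu\frac1Q\sum_y\mathsf D_{\mathsf{KL}}(\mathsf p_y\,\|\,\mu),\tag{1}$$
where the minimum is attained by the average of the $\mathsf p_y$.

We write $\mathsf p\in\mathcal H$ if the true posterior belongs to $\mathcal H$, in which case $\mathsf{LI}=\mathsf{MI}$. This holds whenever $\mathsf p_y=e^{f_y}\mu$ for a common $\mu$ and functions $f_y\in\mathcal F$.

We say that $\mathcal F$ has *dimension* $P\ge1$ if, for every $n\ge1$, it has a $1/n$-dense subset for the sup norm of size at most $(en)^P$. If $\mathcal F$ is a $U$-Lipschitz image of a subset of a radius-$r$ ball of $\mathbb R^W$, with $rU\ge1$, the volume bound $(1+2nrU)^W$ gives $P=W\ln(3rU)$.

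Following [MCHS23], an *MLP class* is a fully connected ReLU architecture with input norm at most $R\ge1$ and weight matrices of Frobenius norm at most $S\ge1$. Here $r=S\sqrt L$ and $U=RS^{L-1}\sqrt L$, so
$$P=W\ln(3LRS^L).\tag{2}$$
Order-$k$ logistic regression $\mathsf{LR}_k$ on $D$ time samples similarly has $P=(D+1)^k\ln(3S(R^2+1)^{k/2})$.

### 2.2 The Certification Problem

**Definition 1 (Certifier).** Let $0<\varepsilon\le1/12$ and $\gamma>1$. An *$(\varepsilon,\gamma)$-certifier* for $\mathcal H$ is a randomized procedure that acquires at most $N$ traces and satisfies the following for every device:

- if $\mathsf{LI}\ge\varepsilon$, it rejects with probability at least $2/3$;
- if $\mathsf{MI}\le\varepsilon/\gamma$, it accepts with probability at least $2/3$.

With *random labels*, it receives independent copies of $(Y,\boldsymbol L)$. With *chosen labels*, it selects each label $y$, possibly as a function of earlier traces, and receives a fresh trace from $\mathsf p_y$.

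Acceptance is thus a guarantee against all models in $\mathcal H$, and rejection is evidence of a real leakage. If $\mathsf p\in\mathcal H$, the task is to compare the LI with $\varepsilon$ up to a factor $\gamma$.

## 3 Limitations of the TI

We first show that the cost of the TI is unavoidable with random labels. We then show that simply restricting the TI to a few classes is unsound.

### 3.1 Networks that Verify Hidden Tags

Our lower bounds use traces containing a random nonce and short tags. The nonce is $x=(x_1,\dots,x_d)\in\mathcal X^d$, where $\mathcal X=[K_1]\times[K_2]$ has size $K$. Fix a modulus $2\le\omega\le d$. A *key* $T$ consists of $d$ tables $T_j:\mathcal X\to\{0,\dots,\omega-1\}$ and defines the tag
$$h_T(x)=-\sum_{j=1}^dT_j[x_j]\bmod\omega .$$
Let $B=(d+1)\omega$. Traces have the form $(1,x,o_1,\dots,o_A)$. We call the integers $o_k\in[0,d(d+1)(Q+1)]$ the *lanes*.

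**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge6$, $A\ge1$ and $W\ge Cd^5(L+A)$. Then there are $K_1,K_2$ with $K\ge\max(8d,\ cWL/d^4)$, and an MLP class with at most $L$ layers, at most $W$ weights and $R,S\le(QW)^C$, that contains every function*
$$\boldsymbol l\mapsto\psi\Big(o_k+\sum_jT_j[x_j]\Big).\tag{3}$$
*Here $\omega$, $T$ and $k$ are arbitrary, and $\psi:\mathbb Z\to[-d,d]$ vanishes outside $[0,B)\cup[By,B(y+1))$ for some $y\in[Q]$.*

We denote the resulting hypothesis class by $\mathcal H_{W,L,A}$. The next lemma says that tags look random until a key has been used about $K$ times.

**Lemma 2.** *Let $K\ge8d$ and let $x^{(1)},\dots,x^{(N)}$ be independent uniform nonces. Let $E_1,\dots,E_Q\subseteq[N]$ be random sets, independent of the nonces. Assume that for each $z$, the events $\{i\in E_z\}$ are independent and have probability at most $\rho$, where $N\rho\le K/32$. Then, with probability at least $8/9$ over the nonces and sets, the following holds: for independent uniform keys $T^{(z)}$, the tags $h_{T^{(z)}}(x^{(i)})$, $z\in[Q]$, $i\in E_z$, are independent and uniform.*

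Both lemmas are proved in Appendix A. We abbreviate $h_{T^{(z)}}$ as $h_z$.

### 3.2 Random Labels Cost a Factor $Q$

**Theorem 1.** *Let $\mathcal H=\mathcal H_{W,L,A}$, with $K$ as in Lemma 1, and let $\varepsilon\le1/12$ and $\gamma>1$. The following hold even if only devices with $\mathsf p\in\mathcal H$ are considered.*

1. *Every random-label $(\varepsilon,\gamma)$-certifier has $N\ge QK/(768\varepsilon)$.*
2. *Every chosen-label $(\varepsilon,\gamma)$-certifier has $N\ge K/(384\varepsilon)$.*
3. *Every chosen-label learning algorithm whose output has $\mathbb E\,\mathsf{PI}\ge\varepsilon/2$ whenever $\mathsf{MI}=\varepsilon$ uses $N\ge QK/(72\varepsilon)$ traces.*

*Proof.* Take $\omega=2$. The nonce is uniform, and all lanes but the first are zero. With probability $\pi$, the trace is *active* and $o_1=B+t$ for a bit $t$. Otherwise $o_1=0$.

In the *reference device*, $t$ is uniform. All classes have the same law $\mu$, so $\mathsf{MI}=0$.

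In a *keyed device*, the classes $y\in\{2k-1,2k\}$ share the key $T^{(k)}$. Their bit $t$ is $h_k(x)+y \bmod 2$, flipped with probability $1/4$. If $Q$ is odd, the last class has law $\mu$. For a paired class, $\mathsf p_y/\mu$ is $1$ on inactive traces. On active traces it is $3/2$ or $1/2$, according to the parity of $o_1+\sum_jT^{(k)}_j[x_j]$. Its logarithm has the form (3), so $\mathsf p\in\mathcal H$.

The average of the $\mathsf p_y$ is $\mu$. Hence, for all keys,
$$\mathsf{MI}=\frac{2\lfloor Q/2\rfloor}{Q}\,c_0\pi\ \ge\ \frac\pi{12},\qquad c_0=\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12>0.13 .$$
We choose $\pi\le12\varepsilon$ so that $\mathsf{MI}=\varepsilon$, and draw the keys uniformly.

For the first claim, let $E_k$ be the set of active acquisitions whose label lies in pair $k$, so that $\rho=2\pi/Q$. Replacing the corresponding tags by independent uniform bits produces the reference device. If $N\rho\le K/32$, Lemma 2 therefore puts the two transcripts within total variation distance $1/9$. A certifier needs distance at least $1/3$.

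For the second claim, draw the nonces and activity bits in advance, and let every $E_k$ be the set of all active acquisitions. The same argument applies with $\rho=\pi$.

For the third claim, let $V_k$ be the set of values of $x_1$ seen in active traces of pair $k$. Then $\mathbb E\sum_k|V_k|\le\pi N$. Condition on the learner's view, on all tables $T^{(k)}_j$ with $j\ge2$, and on the entries of $T^{(k)}_1$ indexed by $V_k$. The other entries have never been used and remain uniform.

The conditional law of a fresh trace of a class $y$ in pair $k$ thus agrees with $\mathsf p_y$ on $\{x_1\in V_k\}$ and with $\mu$ elsewhere. Its divergence from $\mu$ is $c_0\pi|V_k|/K$. Applying (1) to these conditional laws and averaging gives
$$\mathbb E\,\mathsf{PI}\le\frac{2c_0\pi^2N}{QK}=\frac{\varepsilon\pi N}{\lfloor Q/2\rfloor K}\le\frac{36\varepsilon^2N}{QK}.\qquad\square$$

### 3.3 Dropping Classes Is Unsound

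With chosen labels, one could compute the ordinary TI on $q\ll Q$ classes. When $\mathsf p\notin\mathcal H$, its limit can be smaller than the LI by a factor $Q/(8q)$.

**Proposition 1.** *For $Q\ge8$, there is a device on which $\mathsf{LR}_1$ has $\mathsf{LI}\ge2/Q$, while on any $q\le Q/4$ distinct classes of this device it has $\mathsf{LI}\le16q/Q^2$.*

The proof is in Appendix A.

## 4 Introducing the Subsampled Training Information

### 4.1 Definition and Rationale

One extra scalar parameter removes the obstacle of Proposition 1. A tuple $\boldsymbol y=(y_1,\dots,y_q)\in[Q]^q$ defines a smaller device, whose label $I$ is uniform on $[q]$ and whose trace has law $\mathsf p_{y_I}$. A chosen-label evaluator can sample from it.

**Definition 2 (Smoothed class).** The class $\overline{\mathcal H}_q$ consists of the models
$$\mathsf m(i\mid\boldsymbol l)=\frac{1-\lambda}q+\lambda\,\frac{e^{f_i(\boldsymbol l)}}{\sum_{j\le q}e^{f_j(\boldsymbol l)}},\qquad\lambda\in[0,1],\quad f_1,\dots,f_q\in\mathcal F .$$
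We write $\mathsf{MI}_{\boldsymbol y}$ for the MI of the smaller device. We write $\mathsf{LI}_{\boldsymbol y}$ and $\mathsf{TI}_{\boldsymbol y,n}$ for its LI and its TI on $n$ traces, both taken over $\overline{\mathcal H}_q$.

All three quantities lie in $[0,\ln q]$.

Let $\Lambda\in(1,Q]$ be any upper bound on $Q\,\mathsf m(y\mid\boldsymbol l)$ over $\mathcal H$. The choice $\Lambda=Q$ is always valid. Define
$$q^*(\Lambda,\gamma)=\left(\frac1{\gamma(\Lambda^{1/\gamma}-1)}-\frac1{\Lambda-1}\right)^{-1}.$$

**Definition 3 (Subsampled TI).** Draw $q\ge q^*(\Lambda,\gamma)$ independent uniform labels $\boldsymbol y$. The *subsampled training information* is $\mathsf{STI}_n=\gamma\,\mathsf{TI}_{\boldsymbol y,n}$.

### 4.2 Bound and Convergence of the STI

**Lemma 3.** *Let $\theta=1/\gamma$. Then*
$$\frac2{1-\theta}\le q^*(\Lambda,\gamma)\le\frac{2\Lambda^\theta}{\theta(1-\theta)} .$$
*Moreover, for $q\ge q^*(\Lambda,\gamma)$ and $0<r\le\Lambda$,*
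$$r^\theta\le1+\frac{\theta q\,(r-1)}{r+q-1}.\tag{4}$$

*Proof.* Let $g(u)=\theta/(e^{\theta u}-1)-1/(e^u-1)$, extended continuously by $g(0)=(1-\theta)/2$. Since $|\sinh\theta v|<\theta|\sinh v|$ for $v\neq0$,
$$4g'(u)=\frac1{\sinh^2(u/2)}-\frac{\theta^2}{\sinh^2(\theta u/2)}<0\qquad(u\ne0).$$
Thus $g$ decreases on $\mathbb R$, and $1/q^*=g(\ln\Lambda)\le g(0)$. In the other direction,
$$g(\ln\Lambda)=\frac{\theta\int_1^\Lambda(1-s^{\theta-1})\,ds}{(\Lambda^\theta-1)(\Lambda-1)}\ge\frac{\theta(1-\Lambda^{\theta-1})}{2(\Lambda^\theta-1)}\ge\frac{\theta(1-\theta)}{2\Lambda^\theta}.$$
The first inequality uses the concavity of the integrand. The second uses $1-\Lambda^{\theta-1}\ge(1-\theta)(1-\Lambda^{-1})\ge(1-\theta)(1-\Lambda^{-\theta})$.

Inequality (4) is trivial at $r=1$. Otherwise, $(r^\theta-1)/\theta$ and $q(r-1)/(r+q-1)$ have the same sign. Taking reciprocals, (4) becomes $g(\ln r)\ge1/q$, which holds because $g$ decreases. $\square$

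**Theorem 2.** *For every device, every $\mathcal F$, every $\gamma>1$ and every integer $q\ge q^*(\Lambda,\gamma)$,*
$$\frac{\mathsf{LI}}\gamma\ \le\ \mathbb E_{\boldsymbol y}\,\mathsf{LI}_{\boldsymbol y}\ \le\ \mathbb E_{\boldsymbol y}\,\mathsf{MI}_{\boldsymbol y}\ \le\ \mathsf{MI},$$
*where $\boldsymbol y$ is uniform on $[Q]^q$.*

*Proof.* The last two inequalities follow from (1) for the smaller device, taking for $\mu$ the average of all $Q$ laws $\mathsf p_y$.

For the first, let $\mathsf m\in\mathcal H$ have scores $f_1,\dots,f_Q$. Put $\theta=1/\gamma$ and $\lambda=\theta q/(q-1)$, which is at most $1$ by Lemma 3. Let $\mathsf m_{\boldsymbol y}\in\overline{\mathcal H}_q$ have parameters $\lambda,f_{y_1},\dots,f_{y_q}$.

The pair $(y_I,\boldsymbol L)$ is distributed as in the original device. Condition on $I$, on $y_I=y$ and on $\boldsymbol L=\boldsymbol l$. The other $q-1$ labels remain independent and uniform. The numbers $r_z=Q\,\mathsf m(z\mid\boldsymbol l)$ have average $1$, so $\Sigma=\sum_{j\ne I}r_{y_j}$ has mean $q-1$. Furthermore,
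$$q\,\mathsf m_{\boldsymbol y}(I\mid\boldsymbol l)=1-\lambda+\frac{\lambda q\,r_y}{r_y+\Sigma}.$$
As a function of $\Sigma$, this is a sum of log-convex functions, hence log-convex. Jensen's inequality and (4) give
$$\mathbb E\big[\ln(q\,\mathsf m_{\boldsymbol y}(I\mid\boldsymbol l))\,\big|\,I,y,\boldsymbol l\big]\ge\ln\Big(1+\frac{\theta q(r_y-1)}{r_y+q-1}\Big)\ge\theta\ln r_y .$$
Averaging yields $\mathbb E_{\boldsymbol y}\mathsf{LI}_{\boldsymbol y}\ge\theta\,\mathsf{PI}(\mathsf m)$. $\square$

The comparison holds separately for each pair $(y,\boldsymbol l)$, which is why no assumption on the device is needed. The estimation error on the smaller device is controlled by the next lemma, proved in Appendix B.

**Lemma 4.** *Let $\mathcal F$ have dimension $P$, and fix $\boldsymbol y$. Put $\Gamma_n=(qP+3)\ln(en)$ and $w=2+\ln q$. Then*
$$\mathsf{LI}_{\boldsymbol y}\le\mathbb E\,\mathsf{TI}_{\boldsymbol y,n}\le\mathsf{MI}_{\boldsymbol y}+\Gamma_n/n .$$
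*For $\alpha\in(0,1]$ and $t>0$, let $\delta_n=(\Gamma_n+2wt/\alpha)/n$. With probability at least $1-3e^{-t}$,*
$$(1-\alpha)\,\mathsf{LI}_{\boldsymbol y}-\delta_n\le\mathsf{TI}_{\boldsymbol y,n}\le(1+\alpha)\,\mathsf{MI}_{\boldsymbol y}+\delta_n .\tag{5}$$

Combining it with Theorem 2 gives the counterpart of the TI bound.

**Corollary 1.** *For every device and every $\mathcal F$ of dimension $P$,*
$$\mathsf{LI}\ \le\ \mathbb E\,\mathsf{STI}_n\ \le\ \gamma\,\mathsf{MI}+\frac{\gamma(qP+3)\ln(en)}n .$$

## 5 Trace Complexity with Chosen Labels

### 5.1 From Expectation to Certification

A single tuple may miss the few classes responsible for a leakage. However, rare classes can only matter if they leak strongly, and then few traces expose them. We therefore examine many tuples briefly and a few tuples at length. This allocation follows Levin's work investment strategy (see [Gol17]).

**Theorem 3.** *Let $\mathcal F$ have dimension $P$, and let $\varepsilon\le1/12$ and $\gamma>1$. There is a chosen-label $(\varepsilon,\gamma)$-certifier with*
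$$N=\widetilde{\mathcal O}(\Lambda^{1/\gamma}P/\varepsilon),\quad\text{and in particular}\quad N=\widetilde{\mathcal O}(Q^{1/\gamma}P/\varepsilon).$$
*There is a random-label $(\varepsilon,\gamma)$-certifier with $N=\widetilde{\mathcal O}(QP/\varepsilon)$.*

*Proof.* We start with chosen labels. We may assume $\gamma\le d$, since lowering $\gamma$ only strengthens Definition 1 and $\Lambda^{1/d}\le2$. Set
$$\theta=\frac1\gamma,\qquad\alpha=\frac{1-\theta}{40d},\qquad\theta'=(1+10\alpha)\theta,\qquad\eta=\theta\varepsilon,\qquad q=\lceil q^*(\Lambda,1/\theta')\rceil .$$
Then $1-\theta'\ge(1-\theta)/2$ and $\Lambda^{\theta'}\le2\Lambda^\theta$. Lemma 3 gives $q=\widetilde{\mathcal O}(\Lambda^\theta)$.

*The procedure.* Let $\tau_j=2^j\alpha\eta$, and let $J$ be the least index with $\tau_J\ge\ln q$. Define $c_j(v)=\min((v-\tau_j)_+,\tau_j)$, so that
$$\sum_{j=0}^{J-1}c_j(v)=(\min(v,\tau_J)-\tau_0)_+ .\tag{6}$$
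For $0\le j<J$, draw $M_j=\lceil10\cdot2^j/\alpha\rceil$ independent tuples $\boldsymbol y_{j,k}$. Put $t=\ln(30\sum_jM_j)$, and let $n_j$ be the least $n$ with $\delta_n\le\alpha\tau_j$. Let $\mathsf{TI}_{j,k}$ be the TI of tuple $\boldsymbol y_{j,k}$ on $n_j$ fresh traces. Accept if and only if
$$U:=\sum_j\frac1{M_j}\sum_kc_j(\mathsf{TI}_{j,k})\le(1+5\alpha)\eta .$$
Since $n_j=\widetilde{\mathcal O}(qP/\tau_j)$, the total number of traces is $\sum_jM_jn_j=\widetilde{\mathcal O}(qP/\varepsilon)$.

*Error from the traces.* With probability at least $9/10$, inequality (5) holds in every run. In that case each run satisfies
$$c_j\big((1-2\alpha)\mathsf{LI}_{\boldsymbol y_{j,k}}\big)\le c_j(\mathsf{TI}_{j,k})\le c_j\big((1+3\alpha)\mathsf{MI}_{\boldsymbol y_{j,k}}\big).\tag{7}$$
Indeed, the left side vanishes unless $\mathsf{LI}_{\boldsymbol y_{j,k}}>\tau_j$, and then $\delta_{n_j}\le\alpha\,\mathsf{LI}_{\boldsymbol y_{j,k}}$. The middle term vanishes unless $\mathsf{TI}_{j,k}>\tau_j$, and then $(1-\alpha)\mathsf{TI}_{j,k}\le(1+\alpha)\mathsf{MI}_{\boldsymbol y_{j,k}}$.

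*Error from the tuples.* For a function $X\ge0$ of the tuple, let $U_X=\sum_jM_j^{-1}\sum_kc_j(X(\boldsymbol y_{j,k}))$ and $a=\mathbb E\,U_X$. As $0\le c_j\le\tau_j$,
$$\operatorname{Var}U_X\le a\max_j\frac{\tau_j}{M_j}\le\frac{\alpha^2\eta a}{10}.$$
By Chebyshev's inequality, $|U_X-a|\le\alpha\sqrt{\eta a}$ with probability at least $9/10$.

*The two cases.* Suppose $\mathsf{LI}\ge\varepsilon$, and take $X=(1-2\alpha)\mathsf{LI}_{\boldsymbol y}\le\tau_J$. Theorem 2 and (6) give
$$a\ge(1-2\alpha)(1+10\alpha)\eta-\alpha\eta\ge(1+6.5\alpha)\eta .$$
With probability at least $4/5$, (7) then yields $U\ge U_X\ge(1-\alpha)a>(1+5\alpha)\eta$.

Suppose instead $\mathsf{MI}\le\eta$, and take $X=(1+3\alpha)\mathsf{MI}_{\boldsymbol y}$. Then $a\le(1+3\alpha)\eta$. With probability at least $4/5$, we get $U\le U_X\le(1+\alpha)(1+3\alpha)\eta\le(1+5\alpha)\eta$.

*Random labels.* Use the single tuple $\boldsymbol y=(1,\dots,Q)$, for which $\mathsf{LI}_{\boldsymbol y}\ge\mathsf{LI}$ and $\mathsf{MI}_{\boldsymbol y}=\mathsf{MI}$. Take $\alpha=(1-1/\gamma)/8$, $t=3$ and the least $n$ with $\delta_n\le\alpha\varepsilon$. When (5) holds, the TI is at least $(1-2\alpha)\varepsilon$ in the first case and at most $(1-6\alpha)\varepsilon$ in the second. $\square$

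### 5.2 Tightness of the Bound

The devices of Theorem 1 are easy for a chosen-label evaluator, who can spend all her traces on one key. To prevent this, we let each key appear at a small rate that does not depend on the chosen label. A trace occasionally names the true label, and occasionally names decoys. Only the decoys are marked by valid tags. Whoever knows the keys can discard them, and the evaluator has to decide whether such keys exist.

**Theorem 4.** *Let $\varepsilon\le1/12$ and $\gamma>1$. Let $\mathcal H=\mathcal H_{W,L,A}$ be as in Lemma 1, with $A\ge1+600\,\varepsilon Q^{1-1/\gamma}$. Every chosen-label $(\varepsilon,\gamma)$-certifier for $\mathcal H$ has*
$$N\ \ge\ \frac{Q^{1/\gamma}K}{384\,e^5\,\varepsilon}\ =\ \Omega\!\left(\frac{Q^{1/\gamma}\,WL}{\varepsilon\,d^4}\right),$$
*even if it only has to be correct on devices with $\mathsf p\in\mathcal H$.*

*Proof.* If $Q^{1/\gamma}<e^5$, this follows from the second claim of Theorem 1. Otherwise, set $\omega=d$ and
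$$G=e^{-5}Q^{1/\gamma}\ge1,\qquad\pi=\frac\varepsilon{\ln Q-3},\qquad\rho=\frac\pi G,\qquad\nu=\frac\pi Q .$$
Then $\nu\le\rho\le\pi\le\varepsilon/2$.

*The devices.* Assign each label to a lane, with at most $\lfloor1/(4\rho)\rfloor$ labels per lane. This needs at most $1+8\rho Q\le1+4e^5\varepsilon Q^{1-1/\gamma}\le A$ lanes. A lane *shows* $(z,t)$ if its value is $Bz+t$, and is *empty* if its value is $0$.

In a *keyed device*, each label $z$ has its own key. On label $y$, the device draws a uniform nonce $x$. Each lane then independently takes exactly one of the following actions.

- (a) For each of its labels $z$, with probability $\rho$, it shows the decoy $(z,h_z(x))$.
- (b) For each of its labels $z$, with probability $\nu$, it shows $z$ with a uniform tag.
- (c) If $y$ is one of its labels, with probability $\pi$, it shows $y$ with a uniform tag.
- (d) With the remaining probability, it is empty.

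Actions (a) and (b) together have probability at most $1/2$, so this is well defined. The *reference device* is identical, except that its decoys carry uniform tags.

*Both devices lie in $\mathcal H$.* For either device, let $\mu$ be the law obtained by replacing action (c) with (d). Let $b\ge1/2$ be the probability under $\mu$ that the lane of $y$ is empty. The ratio $\mathsf p_y/\mu$ equals $1-\pi/b$ if that lane is empty, and $1$ if it shows another label. If it shows $(y,t)$, the ratio is
$$1+\frac\pi{\nu+\omega\rho\,\mathbf 1\{t=h_y(x)\}}\quad\text{(keyed)},\qquad1+\frac\pi{\nu+\rho}\quad\text{(reference)}.$$
Let $o$ be the value of this lane and $v=o+\sum_jT^{(y)}_j[x_j]$. Then $\lfloor v/B\rfloor$ is the label shown, or $0$ for an empty lane. Moreover, $t=h_y(x)$ exactly when $\omega$ divides $v$. Since $|\ln(\mathsf p_y/\mu)|\le\ln(1+Q)\le d$, the log-ratio has the form (3). For the reference device, any tables can be used.

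*The reference device must be accepted.* With $a=\rho+\nu$,
$$\mathsf D_{\mathsf{KL}}(\mathsf p_y\|\mu)=(a+\pi)\ln\Big(1+\frac\pi a\Big)+(b-\pi)\ln\Big(1-\frac\pi b\Big)\le\pi+\pi\ln(1+G).$$
By (1),
$$\mathsf{MI}\le\pi(\ln G+2)=\pi\Big(\frac{\ln Q}\gamma-3\Big)\le\frac\varepsilon\gamma .$$

*Every keyed device must be rejected.* Consider the event that the lane of $Y$ shows $(Y,t)$ with $t\ne h_Y(x)$. Its probability is $u=(\pi+\nu)(1-1/\omega)$ under the joint law of $(Y,\boldsymbol L)$. Under the product of the marginals, it is $u'=2\nu(1-1/\omega)$. Hence $u/u'=(Q+1)/2$. Data processing and $(1-u)\ln(1-u)\ge-u$ give
$$\mathsf{LI}=\mathsf{MI}\ge u\Big(\ln\frac{Q+1}2-1\Big)\ge\pi\Big(1-\frac1\omega\Big)(\ln Q-2)\ge\pi(\ln Q-3)=\varepsilon ,$$
where the last inequality uses $\omega\ge\ln Q$.

*The devices are hard to tell apart.* Draw the keys uniformly. For each acquisition, draw in advance the nonce and, for each lane, a uniform tag and a uniform point of $[0,1]$ that selects the action. Place the intervals for action (a) first, so that they do not depend on the label.

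Let $E_z$ be the set of acquisitions in which $z$ is a decoy. It is fixed before the evaluator acts, is independent of the nonces, and contains each index independently with probability $\rho$. The transcript is a function of the variables just drawn, the evaluator's coins and the decoy tags $h_z(x^{(i)})$, $i\in E_z$. Replacing these tags by independent uniform ones gives the transcript of the reference device.

If $N\rho\le K/32$, Lemma 2 puts the two transcripts within distance $1/9$, whereas a certifier needs $1/3$. Therefore
$$N>\frac K{32\rho}=\frac{KQ^{1/\gamma}(\ln Q-3)}{32\,e^5\varepsilon}.\qquad\square$$

**The overall picture.** By (2), the networks of Lemma 1 have dimension $\mathcal O(WL\ln(QW))$. Taking $A=\lceil1+600\,\varepsilon Q^{1-1/\gamma}\rceil$ in Theorems 1, 3 and 4 gives the following.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let $\varepsilon\le1/12$, $\gamma>1$, $L\ge6$ and $W\ge C'd^5(L+\varepsilon Q^{1-1/\gamma})$. Consider MLP classes with at most $L$ layers, at most $W$ weights and $R,S\le(QW)^{C'}$. In the worst case over these classes, $(\varepsilon,\gamma)$-certification takes*
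$$\widetilde\Theta(QWL/\varepsilon)\ \text{ traces with random labels},\qquad\widetilde\Theta(Q^{1/\gamma}WL/\varepsilon)\ \text{ traces with chosen labels}.$$

## 6 Practical Use

Computing the STI takes three steps: draw $q$ target values, measure the device on these values only, and train a $q$-class model with the extra parameter $\lambda$. All other inputs must follow their usual distribution given the target value. Masks need not be known.

**Table 2:** Number of classes $\lceil q^*(Q,\gamma)\rceil$ used by the STI.

| | $\gamma=2$ | $\gamma=4$ | $\gamma=8$ |
|---|---|---|---|
| $Q=2^8$ | 34 | 13 | 9 |
| $Q=2^{16}$ | 514 | 61 | 25 |
| $Q=2^{32}$ | 131,074 | 1,021 | 121 |

In the error term of Corollary 1, $\gamma q$ takes the place of $Q$. For a 32-bit target and $\gamma=4$, this is $4{,}084$ instead of $2^{32}$. For $\gamma=d$, Theorem 3 depends on $Q$ only polylogarithmically.

The gain is larger for model classes that never make confident predictions. If no model in $\mathcal H$ gives any value more than twice its prior probability, then $\Lambda=2$. In that case, $29$ classes suffice for $\gamma=1.1$, whatever $Q$ is.

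Three cautions apply. First, Corollary 1 holds in expectation, and the constants of the high-probability procedure in Theorem 3 are much larger and not optimized. Second, as with the TI, incomplete training can produce an invalid bound. Third, when $\mathsf p\notin\mathcal H$, the limit of the expected STI is only guaranteed to lie between $\mathsf{LI}$ and $\gamma\,\mathsf{MI}$.

## 7 Concluding Remarks

For the MLP classes of Corollary 2, the rate reported for the TI is optimal up to logarithmic factors as long as labels are random. Choosing the labels replaces $Q$ by $Q^{1/\gamma}$, and no adaptive strategy improves on this by more than logarithmic factors. Profiling remains linear in $Q$, so an evaluator can bound an attack that she lacks the traces to build.

Our lower bounds use artificial devices. They limit guarantees that rely only on $\mathsf p\in\mathcal H$, and physical assumptions may allow cheaper certificates. We have not proved matching lower bounds for logistic regression, nor for chosen labels when $W\ll\varepsilon Q^{1-1/\gamma}$.

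## A Proofs of Section 3

*Proof of Lemma 1.* We use the digit extraction technique from lower bounds on the VC dimension of networks [BHLM19]. Write $x_j=(a_j,b_j)$, and for $1\le b\le K_2+1$ set
$$e_j^{(b)}=\sum_{b'=b}^{K_2}2\,T_j[a_j,b']\,(2\omega)^{b-1-b'}\in[0,1).$$
For $b\le K_2$, we have $2\omega e_j^{(b)}=2T_j[a_j,b]+e_j^{(b+1)}$. It follows that
$$T_j[a_j,b]=\sum_{i=1}^{\omega-1}\Big[(2\omega e_j^{(b)}-2i+1)_+-(2\omega e_j^{(b)}-2i)_+\Big].\tag{8}$$
Non-negative values pass unchanged through a ReLU. We can therefore carry along the constant $1$, the $b_j$ and a running sum initialized to $o_k$. The layers are as follows.

1. The first layer copies $1$, $x$ and $o_k$.
2. The second computes $(a_j-i)_+$ for $0\le i<K_1$. Any function $[K_1]\to[0,1]$ of $a_j$, in particular $e_j^{(1)}$, is a linear combination of these units with coefficients in $[-2,2]$.
3. For each $b\in[K_2]$, one layer computes $(2\omega e_j^{(b)}-i)_+$ for $0\le i\le2\omega-2$, together with $(b_j-b)_+$ and $(b-b_j)_+$. Using (8), a further layer computes $e_j^{(b+1)}$ and $(T_j[a_j,b]-\omega|b_j-b|)_+$. The latter equals $T_j[x_j]$ if $b=b_j$ and $0$ otherwise, and is added to the running sum.
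4. The sum is now the integer $v=o_k+\sum_jT_j[x_j]$. One layer of at most $6B$ units and the linear output layer compute
$$\psi(v)=\sum_i\psi(i)\big[(v-i+1)_+-2(v-i)_++(v-i-1)_+\big].$$

The depth is $2K_2+4$. The input has width $1+2d+A$, the first layer $2d+2$, the second $\mathcal O(dK_1)$, and all others $\mathcal O(d^2)$. We fix the widths needed for $\omega=d$ and set unused weights to zero. The dense matrices then have $\mathcal O(d^4(A+K_1+K_2))$ entries in total, each polynomially bounded in $Q$ and $K$.

Take $K_2=\lfloor L/2\rfloor-2\ge L/7$ and $K_1=\lfloor c_1W/d^4\rfloor$ for a small absolute constant $c_1$. For $C$ large enough, there are at most $W$ weights, $K_1\ge8d$, and $R,S\le(QW)^C$. $\square$

*Proof of Lemma 2.* This is a peeling argument, as used for tabulation hashing [PT12]. Call a non-empty set $E\subseteq[N]$ *stuck* if, for every $j$, each value occurring in $(x_j^{(i)})_{i\in E}$ occurs there at least twice.

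If $E_z$ has no stuck subset, its elements can be removed one at a time so that each uses a table entry used by none of those remaining. Its tags are then independent and uniform. Since the keys are independent, it suffices to bound the probability that some $E_z$ has a stuck subset.

Fix a set of size $s\ge2$ and let $v=2s/K$. If the set is stuck, coordinate $j$ takes at most $s/2$ values. So at least $\lceil s/2\rceil$ draws repeat one of at most $s/2$ earlier values. For $v\le1$, a union bound over the positions of these draws gives probability at most $2^s(s/(2K))^{s/2}=v^{s/2}$.

The coordinates are independent, and $\binom Ns\rho^s\le(eK/(32s))^s\le(5v)^{-s}$. The expected number of stuck subsets of $E_z$ of size $s$ is thus at most
$$\left(\frac{\min(1,v)^{d/2}}{5v}\right)^s .$$
As $d\ge2$, the base is always at most $1/5$. For $s\le K/4$, it is at most $2^{1-d/2}/5$, and these terms sum to at most $2^{-d}/5$. The terms with $s>K/4\ge2d$ sum to at most $25^{-d}/4$. Multiplying by $Q\le2^{d-1}$ gives less than $1/9$. $\square$

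*Proof of Proposition 1.* Let $\boldsymbol L=\xi\,\boldsymbol e_Y\in\mathbb R^Q$, where $\boldsymbol e_y$ is a basis vector and $\xi=\pm1$ is independent of $Y$ with mean $\eta=4/Q$. The scores $f_y(\boldsymbol l)=l_y$ give
$$\mathsf{PI}=\eta-\mathbb E\ln\Big(1+\frac{e^\xi-1}Q\Big)\ge\eta-\frac{\cosh1-1+\eta\sinh1}Q\ge\frac2Q .$$
Now restrict the device to $q\le Q/4$ classes, say $[q]$. The trace determines $\xi$ and $Y$, so we may define the distribution
$$\beta(i\mid\boldsymbol L)=\frac{1+\xi\eta\,(q\mathbf 1\{i=Y\}-1)}q,\qquad i\in[q].$$
It is non-negative because $\eta q\le1$. Direct computation gives $\mathbb E\,\beta(i\mid\boldsymbol L)=1/q$ and $\mathbb E[\beta(i\mid\boldsymbol L)\boldsymbol L]=\eta\boldsymbol e_i/q$. The same identities hold with $\mathbf 1\{Y=i\}$ in place of $\beta(i\mid\boldsymbol L)$.

For affine scores, it follows that $\mathbb Ef_Y(\boldsymbol L)=\mathbb E\sum_i\beta(i\mid\boldsymbol L)f_i(\boldsymbol L)$. By Gibbs' inequality,
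$$\mathsf{PI}=\mathbb E\Big[\sum_i\beta(i\mid\boldsymbol L)f_i(\boldsymbol L)-\ln\Big(\frac1q\sum_ie^{f_i(\boldsymbol L)}\Big)\Big]\le\mathbb E\,\mathsf D_{\mathsf{KL}}\big(\beta(\cdot\mid\boldsymbol L)\,\|\,\mathrm{unif}\big).$$
The last divergence is at most the $\chi^2$ divergence, which equals $(q-1)\eta^2\le16q/Q^2$. $\square$

## B Proof of Lemma 4

We combine a classical likelihood-ratio argument [WS95] with a moment bound of the kind used for the central condition [vEGM+15]. We drop the index $\boldsymbol y$, and bars denote averages over the $n$ traces.

**Covering.** Fix a $1/n$-dense subset of $\mathcal F$ of size at most $(en)^P$. Given $\mathsf m\in\overline{\mathcal H}_q$, choose $k\in\{0,\dots,n-1\}$ with $k/n\le\lambda\le(k+1)/n$, and approximate each $f_i$ by some $f_i'$ in the subset. Then
$$\mathsf m(i\mid\boldsymbol l)\le u(i,\boldsymbol l):=\frac{1-k/n}q+\frac{k+1}n\,e^{2/n}\frac{e^{f_i'(\boldsymbol l)}}{\sum_je^{f_j'(\boldsymbol l)}},\qquad\sum_iu(i,\boldsymbol l)\le e^{3/n}.$$
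There are at most $n(en)^{qP}$ such functions $u$. Each satisfies $\mathbb E[u(I,\boldsymbol L)/\mathsf p(I\mid\boldsymbol L)]\le e^{3/n}$. With $Z^*=\ln(q\,\mathsf p(I\mid\boldsymbol L))$, summing over $u$ gives
$$\mathbb E\exp\big(n(\mathsf{TI}_n-\overline{Z^*})\big)\le n(en)^{qP}e^3\le e^{\Gamma_n}.\tag{9}$$
Jensen's inequality yields $\mathbb E\,\mathsf{TI}_n\le\mathsf{MI}+\Gamma_n/n$.

Let $\mathsf m^\circ$ maximize the PI over $\overline{\mathcal H}_q$, and put $Z^\circ=\ln(q\,\mathsf m^\circ(I\mid\boldsymbol L))$. Then $\mathsf{TI}_n\ge\overline{Z^\circ}$, so $\mathbb E\,\mathsf{TI}_n\ge\mathsf{LI}$, as in [MCHS23, Prop. 1].

**Concentration.** Both variables $Z\in\{Z^*,Z^\circ\}$ satisfy $Z\le\ln q$ and $\mathbb Ee^{-Z}\le1$. For $Z^*$, the latter is immediate. For $Z^\circ$, note that $(1-s)\mathsf m^\circ+s/q$ belongs to $\overline{\mathcal H}_q$ for $s\in[0,1]$. The derivative of its PI at $s=0$ is $\mathbb Ee^{-Z^\circ}-1$, which cannot be positive.

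Let $\phi(z)=e^z-1-z$, so that $\mathbb E\phi(-Z)\le\mathbb EZ$. We claim that
$$\phi(sz)\le s^2w\,\phi(-z)\qquad\text{for }z\le\ln q,\ |s|\le1/w .$$
For $z\le0$, the power series gives $\phi(sz)\le s^2\phi(|z|)$. For $0\le z\le\ln q$, we have $|sz|\le1$ and hence $\phi(sz)\le s^2z^2$. In addition, $z^2\le(2+z)\phi(-z)$, which is equivalent to $\tanh(z/2)\le z/2$. This proves the claim.

Consequently, $\mathbb Ee^{sZ}\le\exp((s+s^2w)\mathbb EZ)$. Chernoff's bound with $s=\pm\alpha/w$ shows that each of
$$\overline{Z^*}\le(1+\alpha)\mathsf{MI}+\frac{wt}{\alpha n},\qquad\overline{Z^\circ}\ge(1-\alpha)\mathsf{LI}-\frac{wt}{\alpha n}$$
fails with probability at most $e^{-t}$. By (9) and Markov's inequality, so does $\mathsf{TI}_n\le\overline{Z^*}+(\Gamma_n+t)/n$. These three inequalities imply (5). $\square$
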